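\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\bm K}
\newcommand{\h}{\bm h}
\newcommand{\vv}{\bm v}
\newcommand{\one}{\bm 1}

\title{An Exact Law for Kernel Specialization in Wide Two-Layer\\ ReLU Networks on Many Orthogonal Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a nonlinear network with several outputs is trained, the neural tangent kernel (NTK) of each output head aligns preferentially with that head's own target. The existing theory of this \emph{kernel specialization} is heuristic and covers early training. We derive its long-time law for gradient flow in bias-free two-layer ReLU networks with Gaussian initialization and large polynomial width, on $C\to\infty$ classes represented by orthonormal inputs. We use the square loss with centered targets or the cross-entropy loss, and the convention $\mathrm{ReLU}'(0)=0$. Time $t$, weight decay $\lambda$ and initialization scale $\epsilon$ act through one number, $T=\min\{t,\lambda t+\log(1/\epsilon)\}$. For $1\ll T=O(C)$, under mild loss-dependent restrictions, the ratio of off-target to on-target entries in a head's first-layer kernel is asymptotic to $\Theta(T/C)/C$. Here $\Theta$ is an explicit quotient of theta series, and the ratio reduces to $2/T$ when $T\ll C$. The mechanism is the closing of ReLU gates: on the time scale $T/C$, the number of classes to which a neuron responds converges to the number of lineages in Kingman's coalescent. For the square loss with fixed weight decay, the same function $\Theta$ gives the late training curve.
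\end{abstract}

\section{Introduction}

Neural networks reshape their features as they train, and the neural tangent kernel \cite{jacot} records this process in function space. The kernel is constant in lazy training \cite{lazy}. Outside that regime it typically turns toward the target function \cite{baratin,atanasov}. Shan and Bordelon \cite{shan} found a finer effect in multiclass networks, which they named kernel specialization: the kernel of each head favors its own target over those of the other heads.

Their explanation considers a two-layer ReLU network on a Gaussian mixture with orthonormal means and vanishing variance. Assuming that no preactivation changes sign, and using an independence ansatz, they find that a head's first-layer kernel initially grows twice as fast along its own target as along the others. They ask for a rigorous treatment. Their calculation also leaves open how far specialization goes, how long it takes, and how it relates to the loss.

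We answer these questions for the same inputs and architecture, with many classes and polynomially large width. We use either centered square loss or cross-entropy. Sec.~\ref{sec:prelim} gives the precise regime, in which the effective time $T$ diverges and is $O(C)$. Our contributions are as follows.
\begin{itemize}
\item We compute every entry of every head's kernel to leading order (Theorem~\ref{thm:kernel}). The first-layer preference for a head's own target is unbounded, and equals $T/2$ to leading order while $T\ll C$. Frozen gates cannot produce a preference above two.
\item We identify the mechanism (Theorem~\ref{thm:neuron}). Classes compete inside each neuron and drop out one at a time. Training is deterministic given the initial weights, yet the number of surviving classes converges to a Markov process, the block count of Kingman's coalescent.
\item For the square loss with fixed weight decay, we show that at times of order $C$ the excess training objective is asymptotically proportional to the remaining off-target kernel (Theorem~\ref{thm:loss}).
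\end{itemize}

\section{Related Work}

Kernel alignment is best understood in linear networks \cite{shan,atanasov,hanin}. For nonlinear networks, dynamical mean-field theory gives self-consistent equations that are generally solved numerically or perturbatively \cite{dmft}. The closest work to ours is the heuristic analysis in \cite{shan}, from which we take the data model and the splitting of the kernel by layer. We know of no earlier rigorous law for kernel specialization over long times.

ReLU networks with one output have been analyzed on orthogonal or nearly orthogonal inputs \cite{boursier,dana,town}. With several classes, optimal nonnegative features are known to be orthogonal in unconstrained feature models \cite{tirer}. Min, Zhu and Vidal \cite{min} prove that gradient flow reaches orthogonal class features on orthogonally separable data. They allow many points per class, but need a small balanced initialization with further conditions on its shape. Abedsoltan et al.\ \cite{abedsoltan} prove that neurons specialize to clusters early in training from small initialization. Our results start from independent Gaussian weights, which need not be small, and give the degree of specialization as a function of time.

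Several ideas in the proofs have precedents. Studying neurons under a fixed residual goes back to \cite{maennel}, and coupling a network to independent neurons is standard in mean-field theory \cite{mei}. Lecomte et al.\ \cite{lecomte} describe sparsification by a moving threshold in an autoencoder with an $\ell_1$ penalty, and estimate its speed with interactions switched off. Our threshold arises from the competing labels, without such a penalty. We also use classical facts about extremes \cite{resnick}, exponential order statistics \cite{renyi} and the coalescent \cite{kingman,tavare}.

\section{Preliminaries: Subkernels and the Many-Class Regime}\label{sec:prelim}

Class $c$ is represented by $\bm x_c$, where $\bm x_1,\dots,\bm x_C$ is an orthonormal basis of $\mathbb R^C$. Let $\bm y_c\in\mathbb R^C$ be the indicator of class $c$ on this training set. A bar denotes the average over classes, and $\Pi=\bm I-\one\one^\top/C$. The network is
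\[
\bm f(\bm x)=\sum_{i=1}^M\vv_i\,(\bm w_i\cdot\bm x)_+,\qquad \vv_i,\bm w_i\in\mathbb R^C,
\]
with independent $\mathcal N(0,\epsilon^2/M)$ initial weights. Put $h_{ic}=(\bm w_i\cdot\bm x_c)_+$ and $\bm F=\sum_i\vv_i\h_i^\top$, so that $F_{cd}=f_c(\bm x_d)$. The objective is $\mathcal L=\ell(\bm F)+\frac\lambda2\sum_i(|\bm w_i|^2+|\vv_i|^2)$, where
\[
\ell(\bm F)=\tfrac12\|\bm F-\Pi\|_F^2\quad\text{(square)}\qquad\text{or}\qquad
\ell(\bm F)=\sum_d\Big[\log\sum_ce^{F_{cd}}-F_{dd}\Big]\quad\text{(cross-entropy)}.
\]
The square loss amounts to one-hot targets with a fixed output offset $1/C$. Both losses are convex with $1$-Lipschitz gradient.

Gate $(i,c)$ is \emph{open} if $h_{ic}>0$, and $\bm D_i$ is the diagonal $0/1$ matrix of the gates of neuron $i$. With $\bm R=-\nabla\ell(\bm F)$, gradient flow reads
\begin{equation}\label{eq:flow}
\dot\vv_i=\bm R\h_i-\lambda\vv_i,\qquad \dot\h_i=\bm D_i\bm R^\top\vv_i-\lambda\h_i .
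\end{equation}
We take the solution in which a closed gate stays closed, as happens in small-step gradient descent on orthogonal inputs with $\mathrm{ReLU}'(0)=0$. This solution is unique, exists for all time, and is smooth between at most $MC$ closings.

The NTK of head $c$ is $\K^{c,c}=\K_V+\K_W^c$, where
\[
(\K_V)_{dd'}=\sum_ih_{id}h_{id'},\qquad (\K_W^c)_{dd'}=\delta_{dd'}\sum_iv_{ic}^2\,1[h_{id}>0].
\]
Only the first-layer part $\K_W^c$ depends on the head.

\paragraph{The regime.} Fix $A\ge2$ and let $C\to\infty$. The parameters $\lambda\in[0,\frac12]$ and $\epsilon\in(0,1]$ and the time $t$ may depend on $C$. We assume that
\[
T:=\min\{t,\ \lambda t+\log(1/\epsilon)\}\to\infty,\qquad T\le AC,
\]
and that one of the following holds:
\begin{itemize}
\item[(a)] square loss and $\lambda\ge C^{-A}$;
\item[(b)] square loss and $\lambda=0$, where $t=\infty$ is allowed and $\lambda t$ is read as $0$;
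\item[(c)] cross-entropy, $t\le C^A$ and $T/\log\log C\to\infty$.
\end{itemize}
The width satisfies $C^{A_1}\le M\le C^{A_2}$. Here $A_1$ is a sufficiently large constant depending only on $A$, and $A_2\ge A_1$ is any constant.

\section{How Far Kernels Specialize}

Let $(N_s)_{s>0}$ be the block count of Kingman's coalescent \cite{kingman}. It starts from infinity and jumps from $k$ to $k-1$ at rate $\binom k2$. With $\rho_j=(2j-1)e^{-j(j-1)s/2}$, it is known \cite{tavare} that
\[
\E N_s=\sum_{j\ge1}\rho_j,\qquad \E[N_s(N_s-1)]=\sum_{j\ge1}j(j-1)\rho_j,\qquad \PP(N_s=1)=\sum_{j\ge1}(-1)^{j-1}\rho_j .
\]
Define
\begin{equation}\label{eq:theta}
\Theta(s)=\frac{\E[(N_s-1)(N_s-2)]}{\E[N_s-1]}=\frac{\sum_{j\ge3}(j+1)(j-2)\rho_j}{\sum_{j\ge2}\rho_j}.
\end{equation}
Then $\Theta(s)\sim2/s$ as $s\to0$, and $\Theta(s)\sim\frac{20}3e^{-2s}$ as $s\to\infty$.

\subsection{The Kernel of Each Head}

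\begin{theorem}\label{thm:kernel}
In the regime of Sec.~\ref{sec:prelim} there are deterministic numbers $q=q_C>0$ such that, at time $t$,
\[
(\K_V)_{cc}\sim(\K_W^c)_{cc}\sim q,\qquad
(\K_W^c)_{dd}\sim2(\K_V)_{cd}\sim q\,\frac{\Theta(T/C)}C\qquad(d\ne c).
\]
Here $\sim$ means that the ratio tends to one in probability, uniformly over $c$ and $d$.
\end{theorem}

In particular, entry by entry,
\[
\K^{c,c}/q=\bm I+\bm y_c\bm y_c^\top+o(1).
\]
This is the shape found in \cite{shan} for a linear network with one hidden layer and a single output. Each ReLU head acquires it for its own target, although all heads share one hidden layer.

The theorem also gives the alignment of the head-specific part:
\[
\frac{\bm y_c^\top\K_W^c\bm y_c}{\|\K_W^c\|_F}=\Big(1+\frac{4C}{T^2}\Big)^{-1/2}+o(1).
\]
Single entries therefore specialize once $T\gg1$, while this alignment rises only at $T\asymp\sqrt C$. In case (b), specialization stops when the data are fitted. For $1\ll\log(1/\epsilon)\ll C$, the final off-target ratio is asymptotic to $2/\log(1/\epsilon)$.

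Frozen gates cannot produce this behavior. With probability tending to one, every neuron starts with $(\frac12+o(1))C$ open gates. If these were kept fixed, then for any readout weights the average of $(\K_W^c)_{dd}$ over $d\ne c$ would be $(\frac12+o(1))\sum_iv_{ic}^2$, which is at least $(\frac12+o(1))(\K_W^c)_{cc}$.

\subsection{Individual Neurons}

Let $k_i(t)$ be the number of classes on which neuron $i$ is active.

\begin{theorem}\label{thm:neuron}
Assume the regime of Sec.~\ref{sec:prelim}.
\begin{itemize}
\item[(i)] If $T/C\to0$, then $k_1(t)\,T/(2C)\to1$ in probability.
\item[(ii)] If $T/C\to s>0$, then $k_1(t)\to N_s$ in law, jointly for any finite number of such times. For each $k$, the fraction of neurons with $k_i(t)=k$ tends to $\PP(N_s=k)$ in probability.
\end{itemize}
\end{theorem}

By Jacobi's identity, the limiting fraction of neurons that respond to exactly one class is
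\[
\PP(N_s=1)=\prod_{j\ge1}(1-e^{-js})^3 .
\]
Kernels thus specialize long before neurons do. For $\sqrt C\ll T\ll C$, each first-layer kernel is almost perfectly aligned with its target, while a typical neuron still responds to a diverging number of classes.

\subsection{The Late Training Curve}

\begin{theorem}\label{thm:loss}
Take the square loss and fix $\lambda\in(0,\frac12]$, $\epsilon\in(0,1]$ and $s\in(0,A)$. Let the width be as in Sec.~\ref{sec:prelim}. At time $t=sC/\lambda$,
\[
\mathcal L-\min\mathcal L\ \longrightarrow\ \frac{\lambda(1-\lambda)}4\,\Theta(s)\qquad\text{in probability}.
\]
The quantity $\frac\lambda4\sum_{d\ne c}(\K_W^c)_{dd}$ has the same limit for every head $c$.
\end{theorem}

The limiting curve falls like $1/s$ for small $s$ and exponentially for large $s$. Progress at this stage of training is measured exactly by the removal of off-target kernel.

\section{Mechanism of Specialization in a Single Neuron}\label{sec:neuron}

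Sec.~\ref{sec:network} shows that the residual stays close to a multiple of $\Pi$. We therefore first study the \emph{reference neuron}
\begin{equation}\label{eq:ref}
\vv'=\Pi\h,\qquad \h'=\bm D\,\Pi\vv,\qquad \h(0)=\bm a_+,\quad\vv(0)=\bm b .
\end{equation}
Here $\bm a,\bm b$ are independent standard Gaussian vectors, and primes denote derivatives in a new time $\tau$. We have $|(\h,\vv)|\le e^\tau|(\bm a,\bm b)|$ and $\bar v\equiv\bar b$. Set
\[
\bm r=2e^{-\tau}\h,\qquad \hat\vv=2e^{-\tau}\vv,\qquad \bm\xi=\bm r-\Pi\hat\vv .
\]

\subsection{A Neuron Is a Rising Threshold}

Give class $c$ the score $U_c=a_c+b_c$ if $a_c>0$, and $U_c=-\infty$ otherwise. Put $B_c=a_c-b_c+\bar b$.

\begin{lemma}\label{lem:threshold}
For all $\tau\ge0$,
\begin{equation}\label{eq:threshold}
r_c=(U_c+e^{-2\tau}B_c-m)_+,\qquad m''+2m'=\bar r,\quad m(0)=\bar b,\quad m'(0)=0 .
\end{equation}
If an initially open gate closes at $\tau_c$, then $(\Pi\vv)_c(\tau)\le-\int_{\tau_c}^\tau\bar h\le0$ for $\tau\ge\tau_c$.
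\end{lemma}

\begin{proof}
While its gate is open, $h_c''=h_c-\bar h$. Hence $h_c$ equals
\[
\tilde h_c(\tau)=a_c\cosh\tau+(b_c-\bar b)\sinh\tau-\int_0^\tau\sinh(\tau-\omega)\,\bar h(\omega)\,d\omega .
\]
At closing, $\tilde h_c=0$ and $\tilde h_c'=(\Pi\vv)_c\le0$. Since $\bar h\ge0$, variation of constants from $\tau_c$ gives $\tilde h_c\le0$ afterwards. So $h_c=(\tilde h_c)_+$ at all times if $a_c>0$. Multiplying by $2e^{-\tau}$ gives \eqref{eq:threshold}, with $m=\bar b+\frac12\int_0^\tau(1-e^{-2(\tau-\omega)})\bar r(\omega)\,d\omega$. After closing, $(\Pi\vv)_c'=-\bar h$.
\end{proof}

\subsection{The Threshold Generates Kingman's Coalescent}

At late times the threshold moves slowly, so $m'\approx\bar r/2$. Only the largest scores remain above it, and these are close to a Poisson process. Appendix~\ref{app:neuron} justifies both approximations. The limiting problem has an exact solution.

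Let $x_1>x_2>\cdots$ be a Poisson process of intensity $e^{-x}dx$. Let $Z_s$ solve $dZ/ds=\frac12\sum_j(x_j-Z)_+$ with $Z_{0+}=-\infty$, and put
\[
N_s=\#\{j:x_j>Z_s\},\qquad S_s=\sum_j(x_j-Z_s)_+,\qquad Q_s=\sum_j(x_j-Z_s)_+^2 .
\]

\begin{lemma}\label{lem:kingman}
The solution $Z$ exists and is unique, and $N$ is Kingman's block count. For $k\ge1$,
\[
\E[S_s^2;N_s=k]=k(k+1)\,\PP(N_s=k+1),\qquad \E[Q_s;N_s=k]=2k\,\PP(N_s=k+1).
\]
Consequently $\E[(N_s-1)Q_s]=2\,\E[S_s^2-Q_s]=\Theta(s)\,\E Q_s$.
\end{lemma}

\begin{proof}
The variables $j(x_j-x_{j+1})$ are independent standard exponentials. Let $\Sigma_k$ be the sum of the first $k$ of them. Then $S=\Sigma_k$ when $Z=x_{k+1}$. While $k$ points lie above $Z$, we have $dS/ds=-kS/2$. The time spent in state $k$ is therefore
\[
H_k=\frac2k\log\frac{\Sigma_k}{\Sigma_{k-1}}\quad(k\ge2),\qquad H_1=\infty .
\]
The ratios $\Sigma_{k-1}/\Sigma_k$, $2\le k\le n$, have laws $\mathrm{Beta}(k-1,1)$ and are independent of each other and of $\Sigma_n$. So the $H_k$ are independent exponentials of rates $\binom k2$. The entrance times $s_k=\sum_{j>k}H_j$ are finite and determine $Z$. This proves the first assertion.

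Fix $k$ and reweight the probability by $\Sigma_k^2/(k(k+1))$, which has mean one. For every $n>k$ we have $\Sigma_k^2=\Sigma_n^2\exp(-\sum_{j=k+1}^njH_j)$. Under the new measure the $H_j$ thus remain independent, $H_k$ keeps its law, and $H_j$ has rate $\binom j2+j=\binom{j+1}2$ for $j>k$. So $s_k$ acquires the original law of $s_{k+1}$. On $\{N_s=k\}$ we have $S_s^2=\Sigma_k^2e^{-k(s-s_k)}$. Integrating out $H_k$ gives
\[
\E[S_s^2;N_s=k]=k(k+1)\,\E\Big[e^{-\binom{k+1}2(s-s_{k+1})};\,s_{k+1}\le s\Big]=k(k+1)\,\PP(N_s=k+1).
\]

Now condition on $(\Sigma_j)_{j\ge k}$ and on $N_s=k$. Then $S_s$ is determined, and $\Sigma_1,\dots,\Sigma_{k-1}$ are ordered uniform points in $[0,S_s]$. Call their $k$ spacings $E_1,\dots,E_k$. We have $x_j-Z_s=\sum_{i=j}^kE_i/i$. By R\'enyi's representation \cite{renyi}, these heights are the ranked coordinates of a uniform point on the simplex of total mass $S_s$. So the conditional mean of $Q_s$ is $2S_s^2/(k+1)$. Summing over $k$ gives the last assertion.
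\end{proof}

We say that an event holds \emph{with overwhelming probability} if it fails with probability $O(C^{-j})$ for every $j$.

\begin{proposition}\label{prop:neuron}
Let $\tau\to\infty$ with $\tau\le2AC$ and $\tau/C\to s$. Put $\sigma=(\log\tau)^{-1/2}$ and
\[
X_j=\frac\tau C\sum_{c:\,r_c(\tau)>0}\big(r_c(\tau)/\sigma\big)^j,\qquad j=0,1,2 .
\]
\begin{itemize}
\item[(i)] $(X_0,X_1,X_2)$ is bounded in every $L^p$, $p<\infty$. It converges in law to $(2,2,4)$ if $s=0$. It converges to $s\,(N_s,S_s,Q_s)$ if $s>0$, jointly for finitely many positive values of $s$.
\item[(ii)] $\tau^2|\bm\xi(\tau)|^2/(C\sigma^2)$ is bounded in every $L^p$, and its mean is $\E X_1^2+o(1)$.
\item[(iii)] If $\tilde k=\#\{c:r_c(\tau-1)>0,\ r_c(\tau)\le1/C\}$, then $\tau\tilde k/C\to0$ in every $L^p$.
\item[(iv)] With overwhelming probability, $\bar r\ge C^{-2}$ throughout $[0,2AC]$.
\end{itemize}
\end{proposition}

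This determines the expected contribution of a neuron to the kernels. For $c\ne d$, exchangeability gives
\[
\E r_c^2=\frac{\sigma^2}\tau\E X_2,\qquad
\E r_cr_d\sim\frac{\sigma^2}{\tau^2}\E[X_1^2-sX_2],\qquad
\E[r_c^2;r_d>0]\sim\frac{\sigma^2}{\tau^2}\E[(X_0-s)X_2].
\]
Moreover $\hat\vv=\bm r-\bm\xi+2e^{-\tau}\bar b\one$. By (i) and (ii), $\E[(1+X_0)|\hat\vv-\bm r|^2]=O(\tau^{-1})\,\E|\bm r|^2$. So Cauchy--Schwarz lets us replace $r_c^2$ by $\hat v_c^2$. Define
\[
\psi(\tau)=e^{-2\tau}\,\E\langle\h,\Pi\vv\rangle/(C-1).
\]
Using Lemma~\ref{lem:kingman} if $s>0$, and $\Theta(\tau/C)\sim2C/\tau$ if $s=0$, we obtain
\begin{equation}\label{eq:moments}
4\psi\sim\E r_c^2\sim\E[\hat v_c^2;r_c>0]\asymp\frac1{\tau\log\tau},\qquad
\E[\hat v_c^2;r_d>0]\sim2\,\E r_cr_d\sim4\psi\,\frac{\Theta(\tau/C)}C .
\end{equation}
By passing to subsequences, \eqref{eq:moments} holds whenever $\tau\to\infty$ and $\tau\le2AC$.

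\section{Dynamics of the Full Network}\label{sec:network}

The path $(\h,\Pi\vv)$ depends only on $(\bm a,\Pi\bm b)$, which is independent of $\bar b$. Together with permutation symmetry this gives $\E[\vv\h^\top]=e^{2\tau}\psi(\tau)\Pi$. For both losses $-\nabla\ell(q\Pi)=\alpha(q)\Pi$, where
\[
\alpha(q)=1-q\quad\text{(square)},\qquad \alpha(q)=\frac C{e^q+C-1}\quad\text{(cross-entropy)}.
\]
This suggests running the reference neurons on the deterministic clock
\begin{equation}\label{eq:clock}
\dot\tau=\alpha(q),\qquad q=\chi^2\psi(\tau),\qquad\chi=\epsilon e^{\tau-\lambda t},\qquad\tau(0)=0 .
\end{equation}
In cases (a) and (c), put $t_*=t$. In case (b), let $t_*$ be the smaller of $t$ and the first time at which $\alpha=C^{-10}$.

\begin{lemma}\label{lem:clock}
In the regime of Sec.~\ref{sec:prelim}, $\tau(t_*)\sim T$. There is $\Lambda=C^{A'}$, with $A'\ge12$ depending only on $A$, such that for large $C$ we have $t_*\le\Lambda$, and $\chi^2\le\Lambda$ and $\alpha\ge1/\Lambda$ on $[0,t_*]$.
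\end{lemma}

Rescale each neuron of the network by dividing $(\h_i,\vv_i)$ by $\epsilon e^{-\lambda t}/\sqrt M$. Let $(\h_i^*,\vv_i^*)$ solve \eqref{eq:ref} from the same rescaled initial value, on the clock \eqref{eq:clock}. These reference neurons are independent. Let $\bm\delta_i$ be the rescaled neuron minus its reference.

\begin{proposition}\label{prop:coupling}
Assume the regime of Sec.~\ref{sec:prelim}, with $M\ge\Lambda^{41}$. With probability tending to one, at time $t_*$ we have $\|\bm F-q\Pi\|_F\le C^{-10}$ and, for every $i$,
\begin{equation}\label{eq:coupling}
e^{-\tau}|\bm\delta_i|\le C^{-10},\qquad
\{c:r_{ic}^*(\tau)>1/C\}\subset\{c:h_{ic}>0\}\subset\{c:r^*_{ic}(\tau-1)>0\}.
\end{equation}
\end{proposition}

There are two difficulties. A direct Gr\"onwall bound over times of order $C$ would require exponential width, and the gates make the flow discontinuous. Convexity of $\ell$ resolves the first: errors grow at most at the rate of the weights themselves. For the second, we show that the discontinuity contributes only at second order in the residual error. The proof is in Appendix~\ref{app:coupling}, and Appendix~\ref{app:final} deduces the theorems.

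\section{Conclusions}

For wide two-layer ReLU networks on many orthogonal classes, kernel specialization follows one explicit law. Small initialization and weight decay advance the same clock, and the two losses give the same limit. Within each neuron, the competing labels raise a threshold that closes gates one by one. This process determines the kernel of each head and the selectivity of the neurons. For the square loss with fixed weight decay, it also determines the late training curve.

\subsection*{Limitations and Future Directions}

The results concern balanced classes of zero variance and two layers without biases. They are asymptotic in $C$, and the exponent in our width bound is large. For the square loss we center the targets. The uncentered targets of \cite{shan} add a residual along $\one\one^\top$, which we do not treat. Gates that close during training sit exactly at the ReLU kink, so the formula for $\K_W^c$ uses $\mathrm{ReLU}'(0)=0$. Once the flow is fixed, the formulas for $\K_V$, the counts $k_i$ and the objective involve no such convention. Correlated classes and deeper networks remain open.

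\appendix

\section{Asymptotics of the Reference Neuron}\label{app:neuron}

We prove Proposition~\ref{prop:neuron}. Implicit constants may depend on $A$ and on the order of a moment.

Let $\pi(z)=\PP(U_1>z)$. On $\mathbb R$, the density of $U_1$ is the $\mathcal N(0,2)$ density times $\PP(a_1>0\mid a_1+b_1=z)$. This factor is at least $\frac12$ for $z\ge0$ and tends to one. So the hazard rate is $\asymp1+z$ on $z\ge0$, and is $\sim z/2$ at infinity. Define $z_\tau$ by $\pi(z_\tau)=1/\tau$. Then $z_\tau\sim2\sqrt{\log\tau}$ and $\tau\pi(z_\tau+\sigma x)\to e^{-x}$.

Put
\[
p(z)=\frac1C\#\{c:U_c>z\},\qquad G(z)=\frac1C\sum_c(U_c-z)_+ ,
\]
and let $\varphi$ be the flow of $z'=G(z)/2$. The function $G$ is convex and nonincreasing, with right derivative $-p$.

\subsection{Reduction to a First-Order Equation}

Let $u=\tau^{1/3}$, and let $\Omega$ be the event
\[
|\bar b|\le1,\quad|(\bm a,\bm b)|\le2\sqrt C,\quad\frac1C\sum_c|B_c|\le3,\quad G(-1)\le3,\quad G(z_u)\le1/u .
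\]
It has overwhelming probability by standard concentration. For the last condition, $\E G(z_u)=o(1/u)$, the summands are uniformly sub-Gaussian, and $C/u^2\gtrsim C^{1/3}$. Every variable in (i)--(iii) is at most a fixed power of $C$ times $1+|(\bm a,\bm b)|^2$. Hence $\Omega^c$ contributes negligibly to all moments.

Work on $\Omega$. By \eqref{eq:threshold}, $m'(\tau)=\int_0^\tau e^{-2(\tau-\omega)}\bar r(\omega)\,d\omega\ge0$, and
\begin{equation}\label{eq:rbar}
|\bar r(\omega)-G(m(\omega))|\le3e^{-2\omega},\qquad\bar r\le6 .
\end{equation}
Set $n=m+m'/2$, so that $n'=\bar r/2$. Convexity gives, almost everywhere,
\[
0\le G(m)-G(n)\le p(m)m'/2=-\tfrac12(G\circ m)' .
\]
So $n$ solves $n'=G(n)/2$ up to a forcing whose $L^1$ norm on $[\omega_0,\infty)$ is at most $\frac14G(m(\omega_0))+e^{-2\omega_0}$. Since $G$ is nonincreasing, the equation does not amplify errors:
\begin{equation}\label{eq:contract}
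|n(\omega)-\varphi_{\omega-\omega_0}(n(\omega_0))|\le\tfrac14G(m(\omega_0))+e^{-2\omega_0}\qquad(\omega\ge\omega_0).
\end{equation}
Taking $\omega_0=0$ gives $n(u)\le z_u+uG(z_u)/2+2\le z_u+3$. Next,
\[
\frac u2G(m(u))\le\frac12\int_0^uG(m)\le n(u)-n(0)+1\le z_u+5 .
\]
Thus $\bar r=O(z_u/u)$ on $[u,\infty)$, and $m'(\tau)=O(z_u/u)$. Applying \eqref{eq:contract} with $\omega_0=u$ yields, for large $\tau$,
\begin{equation}\label{eq:overdamped}
|m(\tau)-\varphi_{\tau-u}(n(u))|\le\tau^{-1/4}=o(\sigma),\qquad-1\le m(u)\le n(u)\le z_u+3 .
\end{equation}

\subsection{Passage Through Low Levels}

Let $L_j=z_{e^j}$ for $j\ge1$, and let $J=\lfloor\log\tau\rfloor$. The hazard bound gives $L_{j+1}-L_j\asymp j^{-1/2}$. Therefore $z_\tau-L_{J-i}\lesssim(i+1)\sigma$ for $0\le i<J$.

By Chernoff's bound, $p(L_j)\ge e^{-j}/2$ for all $j\le J-i+1$, except with probability at most
\[
\sum_{j\le J-i+1}\exp(-Ce^{-j}/8)\lesssim\exp(-c_0e^i),
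\]
where $c_0>0$ depends only on $A$. When these inequalities hold, $G(L_j)\ge(L_{j+1}-L_j)p(L_{j+1})\gtrsim j^{-1/2}e^{-j}$ for $j\le J-i$. The time that $\varphi$ needs to go from $-1$ to $L_{J-i}$ is then
\begin{equation}\label{eq:passage}
\int_{-1}^{L_{J-i}}\frac{2\,dz}{G(z)}\lesssim\sum_{j\le J-i}e^j\lesssim\tau e^{-i}.
\end{equation}
This is less than $\tau-u$ once $i$ exceeds a constant.

Put $Y=(\varphi_{\tau-u}(n(u))-z_\tau)/\sigma$. On $\Omega$ we always have $Y\ge-(1+z_\tau)/\sigma\ge-O(J)$. Combining this with \eqref{eq:passage} gives, for some $c_1>0$ and all $x\ge0$,
\begin{equation}\label{eq:tail}
\PP(Y<-x,\ \Omega)\lesssim\exp(-c_1e^{c_1x}).
\end{equation}

\subsection{Proof of (i) and (iii)}

Let $\nu=\frac\tau C\sum_c\delta_{(U_c-z_\tau)/\sigma}$, omitting points at $-\infty$. Define $\tilde\nu$ in the same way from the independent variables $U_c+e^{-2\tau}(a_c-b_c)$. Bounding a Gaussian log-density by its tangent at $z_\tau$ shows that both mean measures have density $\lesssim e^{-2x}+e^{-x/2}$ on $\mathbb R$.

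If $s=0$, Chebyshev's inequality gives $\nu\to\nu_\infty=e^{-x}dx$. If $s>0$, the Poisson limit theorem gives $\nu\to\nu_\infty$, where $\nu_\infty$ is $s$ times a Poisson process of intensity $s^{-1}e^{-x}dx$. The convergence is in law, in the vague topology. The density bound extends it to continuous test functions that vanish near $-\infty$ and grow polynomially at $+\infty$. For a Lipschitz test function of compact support, the integrals against $\nu$ and $\tilde\nu$ differ by $O(\tau e^{-2\tau}/\sigma)$ in $L^1$. So $(\nu,\tilde\nu)\to(\nu_\infty,\nu_\infty)$.

Write $\gamma(x)=\int(y-x)_+\,\nu(dy)$, and define $\gamma_\infty$ from $\nu_\infty$. Then $\gamma\to\gamma_\infty$ in law, locally uniformly. With probability tending to one, $Y$ is determined by
\[
\int_{(n(u)-z_\tau)/\sigma}^{Y}\frac{2\,dx}{\gamma(x)}=1-\frac u\tau .
\]
The lower limit tends to $-\infty$, because $z_u\sim z_\tau/\sqrt3$. By \eqref{eq:passage}, the part of the integral below $-x$ tends to zero in probability as $C\to\infty$ and then $x\to\infty$. Hence $Y$ converges, jointly with the measures, to the unique $Y_\infty$ with $\int_{-\infty}^{Y_\infty}2\,dx/\gamma_\infty=1$.

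If $s=0$, then $e^{-Y_\infty}=2$. If $s>0$, then translating the points and $Y_\infty$ by $\log s$ gives the system of Lemma~\ref{lem:kingman} at time $s$. Almost surely $Y_\infty$ is not an atom of $\nu_\infty$, since the entrance times have continuous laws. The rescalings for different positive $s$ differ asymptotically by exactly these translations, so they lead to the same Poisson process and the same solution $Z$.

By \eqref{eq:threshold} and \eqref{eq:overdamped}, on $\Omega$ we have
\[
X_j=\int_{x>\tilde Y}(x-\tilde Y)^j\,\tilde\nu(dx),\qquad\tilde Y=Y+o(1).
\]
This proves the convergence in (i).

For fixed $l\ge0$, the integral $\int_{x>-l}(1+x+l)^2\,\tilde\nu(dx)$ is a sum of independent nonnegative terms. Expanding its integer moments, and using the density bound and $\tau/C\le2A$, shows that its $L^p$ norm is $O(e^{2l})$. Split according to $\lceil(-\tilde Y)_+\rceil=l$, and apply Cauchy--Schwarz and \eqref{eq:tail}. This proves the moment bounds.

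For (iii), $\tau\tilde k/C$ is the difference between $\frac\tau C\#\{c:r_c(\tau-1)>0\}$ and the smaller variable $\frac\tau C\#\{c:r_c(\tau)>1/C\}$. Both are bounded in every $L^p$. They have the same limit law, since raising $\tilde Y$ by $1/(C\sigma)=o(1)$ does not affect the argument above. So their difference tends to zero in $L^1$, and hence in every $L^p$.

\subsection{Proof of (ii)}

By \eqref{eq:ref}, $\xi_c'=-2\xi_c+\bar r$ while gate $c$ is open, and $\xi_c'=-\xi_c+\bar r$ while it is closed. Hence
\[
|\xi_c(\tau)|\le e^{-\tau}|\xi_c(0)|+\int_0^\tau e^{-(\tau-\omega)}\bar r(\omega)\,d\omega .
\]
Also $\bar\xi=\bar r$. Fix $\vartheta\in(0,\frac12)$. By \eqref{eq:rbar} and the monotonicity of $G\circ m$, on $\Omega$ we have
\[
\bar r(\tau)\le|\bm\xi(\tau)|/\sqrt C\le\bar r((1-\vartheta)\tau)+O(e^{-\vartheta\tau}).
\]
Now $\bar r(\tau)=\sigma X_1/\tau$. Apply (i) at $\tau$ and at $(1-\vartheta)\tau$, and let $\vartheta\to0$. This proves (ii), since $\E S_s^2=\E[N_s(N_s-1)]$ is continuous for $s>0$.

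\subsection{Proof of (iv)}

Take $\tau=2AC$, so that $z_u\sim\frac2{\sqrt3}\sqrt{\log C}$. Each class has $\min(a_c,b_c)\ge\frac23\sqrt{\log C}$ with probability $C^{-4/9-o(1)}$. With overwhelming probability, at least $\sqrt C$ classes do. For such a class, $U_c+e^{-2\omega}B_c\ge\frac43\sqrt{\log C}-1$ for all $\omega$, while $m\le z_u+3$ on $[0,u]$. Since $\frac43>\frac2{\sqrt3}$, we get $\bar r\ge1/C$ on $[0,u]$.

Now fix $j$, and let $U_{(1)}\ge U_{(2)}\ge\cdots$ be the ranked scores. With overwhelming probability, $z_u+3\le U_{(j+1)}\le\log C$. Given $U_{(j+1)}$ in this range, the $j$ larger scores are distributed as ranked independent draws conditioned to exceed it. The hazard bound gives $U_{(1)}-U_{(j+1)}\ge C^{-1/5}$, except with probability $O((C^{-1/5}\log C)^j)$.

For $z\in[U_{(j+1)},U_{(1)}]$ we have $G(z)\le j(U_{(1)}-z)/C$. Therefore $U_{(1)}-\varphi_\tau(U_{(j+1)})\ge e^{-jA}C^{-1/5}$. By \eqref{eq:overdamped} and the monotonicity of $m$, the top class satisfies
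\[
r_c(\omega)\ge e^{-jA}C^{-1/5}-\tau^{-1/4}-3Ce^{-2u}\ge1/C\qquad(u\le\omega\le\tau)
\]
for large $C$. Since $j$ is arbitrary, (iv) follows. \qed

\section{The Clock}

We prove Lemma~\ref{lem:clock}. We have $\psi(0)=0$ and
\begin{equation}\label{eq:psi}
(e^{2\tau}\psi)'=\frac{\E[|\Pi\h|^2+|\bm D\Pi\vv|^2]}{C-1}\in[0,4e^{2\tau}].
\end{equation}
So \eqref{eq:clock} is well posed, $0\le\psi\le2$, and $\dot q\le4\chi^2\alpha-2\lambda q$ while $\alpha>0$. For the square loss this keeps $q<1$. For both losses we thus have $0<\alpha\le1$ and $\alpha\ge1-q$.

\emph{Lower bound.} We have $\dot\chi/\chi\ge1-\lambda-2\chi^2$, which gives $\chi^{-2}\le\epsilon^{-2}e^{-2(1-\lambda)t}+4$. Since $\tau=\lambda t+\log(1/\epsilon)+\log\chi$, it follows that $\tau(t)\ge T-2$. If $t_*<t$ in case (b), then $q(t_*)\ge\frac12$. So $\chi(t_*)\ge\frac12$, and again $\tau(t_*)\ge T-2$.

\emph{Upper bound.} By \eqref{eq:moments}, there is $\tau_0$ depending only on $A$ such that $\psi(\tau)\ge\tau^{-2}$ for $\tau_0\le\tau\le2AC$. As long as $\tau\le2AC$, we therefore have
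\[
\chi^2\le e^{2\tau_0}+q\tau^2 .
\]
For the square loss, $q<1$. For cross-entropy, $\alpha\le Ce^{-q}$ gives $\dot q\lesssim C^3e^{-q/2}$, so $q=O(\log C)$ up to time $C^A$. Using also $\dot\tau\le1$, in all cases
\[
\tau\le T+(\log\chi)_+\le T+\log(1+\tau)+o(T).
\]
Hence $\tau\le(1+o(1))T$ up to time $t$, and $\tau$ does not reach $2AC$.

\emph{Polynomial bounds.} We have just shown that $\chi^2\lesssim C^2\log C$, and that $\chi^2\lesssim C^2$ for the square loss. In case (a), $t\le T/\lambda\le AC^{A+1}$, and $\dot\alpha\ge-4\chi^2\alpha+2\lambda(1-\alpha)$ gives $\alpha\gtrsim\lambda/C^2$. In case (b), $\alpha\ge C^{-10}$ on $[0,t_*]$, so $t_*\le2AC^{11}$. In case (c), $\alpha\ge e^{-q}\ge C^{-O(1)}$. \qed

\section{From Reference Neurons to Finite Width}\label{app:coupling}

We prove Proposition~\ref{prop:coupling}. In this appendix $\h_i,\vv_i$ denote rescaled neurons, so that $\bm F=\frac{\chi^2e^{-2\tau}}M\sum_i\vv_i\h_i^\top$. Define $\bm F^*$ in the same way from the reference neurons. Put
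\[
\bm\Gamma=\bm R-\alpha\Pi=\nabla\ell(q\Pi)-\nabla\ell(\bm F),\qquad
\Delta^2=\frac{e^{-2\tau}}M\sum_i|\bm\delta_i|^2,\qquad\eta=\Lambda^{-7}.
\]
In the time $\tau$, the flow \eqref{eq:flow} becomes
\[
\vv_i'=(\Pi+\bm\Gamma/\alpha)\h_i,\qquad\h_i'=\bm D_i\bm g_i,\qquad\bm g_i=(\Pi+\bm\Gamma/\alpha)^\top\vv_i .
\]

\subsection{The Initial Sample}

Since $M\le C^{A_2}$, with probability tending to one every reference neuron satisfies $|(\bm a,\bm b)|\le2\sqrt C$ and Proposition~\ref{prop:neuron}(iv).

The matrix $\bm\Xi(\tau)=(\bm F^*-q\Pi)/\chi^2$ is an average of $M$ independent centered functions of $\tau$. Their values and derivatives have mean square norm $O(C^2)$. Hence
\[
\E\sup_{\tau\le2AC}\|\bm\Xi\|_F\le\E\|\bm\Xi(0)\|_F+\int_0^{2AC}\E\|\bm\Xi'\|_F\,d\tau\lesssim\frac{C^2}{\sqrt M}.
\]
So $\sup\|\bm\Xi\|_F\le\Lambda^{-20}$ with probability tending to one. On these events the rest of the proof is deterministic.

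Consider the maximal initial subinterval of $[0,t_*]$ on which
\begin{equation}\label{eq:boot}
\|\bm\Gamma\|_F\le\eta\alpha,\qquad\Delta\le\Lambda^{-10},\qquad\max_ie^{-\tau}|\bm\delta_i|\le C^{-10}.
\end{equation}
These inequalities hold strictly at time zero. We show that they remain strict, so that the subinterval is all of $[0,t_*]$.

\subsection{One Neuron}

Drop the index $i$. Under \eqref{eq:boot}, $|(\h,\vv)|\le3\sqrt Ce^\tau$ and $\bar h\ge\frac14C^{-2}e^\tau$. Define $\kappa_c=(g_c)_+$ if gate $c$ of the true neuron was initially open and has closed, and $\kappa_c=0$ otherwise.

Suppose that this gate closes at $\tau_c$. Then $g_c(\tau_c)\le0$. At all times $|g_c-(\Pi\vv)_c|\le3\sqrt C\eta e^\tau$, and after closing $(\Pi\vv)_c'\le-\bar h+\eta|\h|\le-\frac18C^{-2}e^\tau$. Therefore
\[
e^{-\tau}g_c(\tau)\le6\sqrt C\eta-\tfrac18C^{-2}\big(1-e^{-(\tau-\tau_c)}\big)\qquad(\tau\ge\tau_c).
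\]
The right side is positive only for a time $O(C^{5/2}\eta)$. Summing over $c$ gives
\begin{equation}\label{eq:kappa}
\int e^{-\tau}|\bm\kappa|\,d\tau\lesssim C^4\eta^2 .
\end{equation}

Write $\bm\delta=(\delta\h,\delta\vv)$ and $\bm g^*=\Pi\vv^*$. For each $c$, almost everywhere,
\[
\delta h_c\,\delta h_c'\le\delta h_c\,(g_c-g_c^*)+|\delta h_c|\,\kappa_c .
\]
This is clear when the true and reference gates agree. If only the true gate is open, it holds because $g_c^*\le0$ by Lemma~\ref{lem:threshold}. If only the reference gate is open, the left side equals $\delta h_c(g_c-g_c^*)+h_c^*g_c$. Summing over $c$ and using $2\langle\delta\h,\Pi\delta\vv\rangle\le|\bm\delta|^2$, we obtain
\begin{equation}\label{eq:energy}
\tfrac12\big(e^{-2\tau}|\bm\delta|^2\big)'\le e^{-2\tau}\Big[\alpha^{-1}\big\langle\bm\Gamma,\ \vv\,\delta\h^\top+\delta\vv\,\h^\top\big\rangle_F+|\bm\delta||\bm\kappa|\Big].
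\end{equation}
The first term in the bracket is at most $\eta|\bm\delta||(\h,\vv)|$. With \eqref{eq:kappa} and $\tau\le2AC$, this gives
\begin{equation}\label{eq:single}
e^{-\tau}|\bm\delta|\lesssim C^{3/2}\eta+C^4\eta^2\lesssim C^{3/2}\eta .
\end{equation}
So the third inequality in \eqref{eq:boot} is strict.

\subsection{All Neurons}

Observe that $\vv\,\delta\h^\top+\delta\vv\,\h^\top=\vv\h^\top-\vv^*\h^{*\top}+\delta\vv\,\delta\h^\top$. Multiply by $e^{-2\tau}$ and average over neurons. The result is $\chi^{-2}(\bm F-q\Pi)$ plus a matrix of norm at most $\|\bm\Xi\|_F+\Delta^2\le2\Lambda^{-20}$.

Since $\ell$ is convex with $1$-Lipschitz gradient, $\langle\bm\Gamma,\bm F-q\Pi\rangle_F\le-\|\bm\Gamma\|_F^2$. Averaging \eqref{eq:energy} and returning to the time $t$ therefore gives
\[
\frac12\frac{d\Delta^2}{dt}\le-\frac{\|\bm\Gamma\|_F^2}{\chi^2}+2\Lambda^{-20}\|\bm\Gamma\|_F+\frac{\alpha e^{-2\tau}}M\sum_i|\bm\delta_i||\bm\kappa_i| .
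\]
The first two terms sum to at most $\chi^2\Lambda^{-40}$. Integrating, with Lemma~\ref{lem:clock}, \eqref{eq:kappa} and \eqref{eq:single}, we find
\[
\Delta^2\lesssim\Lambda^{-38}+C^{11/2}\Lambda^{-21}=o(\Lambda^{-20}).
\]
So the second inequality in \eqref{eq:boot} is strict. Finally,
\[
\|\bm\Gamma\|_F\le\|\bm F-q\Pi\|_F\lesssim\chi^2\big(\Lambda^{-20}+\sqrt C\Delta\big)\lesssim\sqrt C\Lambda^{-9}=o(\Lambda^{-8}),
\]
while $\eta\alpha\ge\Lambda^{-8}$. So the first inequality is strict too, and all these bounds hold on $[0,t_*]$.

It remains to compare the gates at $\tau=\tau(t_*)$. The first inclusion in \eqref{eq:coupling} follows from the bound on $\bm\delta_i$. For the second, gates that are closed initially are closed in both systems. Suppose that an initially open reference gate is closed at $\tau-1$. Lemma~\ref{lem:threshold} and Proposition~\ref{prop:neuron}(iv) give
\[
g_c^*(\omega)\le-\tfrac12C^{-2}(e^\omega-e^{\tau-1})\qquad(\tau-1\le\omega\le\tau).
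\]
Both $h_c(\tau-1)$ and $|g_c-g_c^*|$ are $O(C^{-10}e^\tau)$. If the true gate stayed open until $\tau$, integrating $h_c'=g_c$ would give $h_c(\tau)<0$, which is impossible. \qed

\section{Proofs of the Main Theorems}\label{app:final}

Take $A_1=41A'$, and let $\tau,\chi,q$ denote the values at $t_*$.

\subsection{Theorems~\ref{thm:kernel} and~\ref{thm:neuron}}

At time $t_*$, each kernel entry is $\chi^2/4$ times an average over neurons of $r_cr_d$ or of $\hat v_c^2\,1[r_d>0]$. By Proposition~\ref{prop:coupling}, replacing $\bm r$ and $\hat\vv$ by their reference values, with the gates held fixed, changes these averages by $O(C^{-9})$. The gates can then be bounded above and below by the two reference sets in \eqref{eq:coupling}.

The resulting averages have independent terms with second moments $O(C^2)$. By Chebyshev's inequality and a union bound over $c$ and $d$, they are all within $C^{-10}$ of their means with probability tending to one. The means in \eqref{eq:moments} are at least $C^{-3}$, so these errors are negligible.

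The choice between the two reference sets is also negligible. For $d\ne c$, it changes the mean by at most $\E[\tilde k|\hat\vv|^2]/(C(C-1))$, which is $o(\sigma^2/\tau^2)$ by Proposition~\ref{prop:neuron}(iii). For $d=c$, it changes the mean by at most $2C^{-2}+2\E|\hat\vv-\bm r|^2/C=o(\sigma^2/\tau)$. Since $q=\chi^2\psi$ and $\tau\sim T$, equation \eqref{eq:moments} gives Theorem~\ref{thm:kernel} at time $t_*$.

By \eqref{eq:coupling}, $k_i$ differs from the count of its reference neuron by at most that neuron's $\tilde k$. Proposition~\ref{prop:neuron}(i) and (iii) give the limits for $k_1$. If $s>0$, the expected fraction of neurons with $\tilde k\ne0$ tends to zero. The claim about fractions then follows from the independence of the reference neurons. This proves Theorem~\ref{thm:neuron} at time $t_*$.

It remains to treat case (b) with $t_*<t$. At $t_*$ we have $q\to1$ and $\|\bm R\|_F\le C^{-9}$. By the estimates above and $\chi^2\lesssim C^2$, the matrix $\K_V$ is entrywise within $O(C^{-7})$ of a matrix with constant diagonal $1+o(1)$ and a constant, nonnegative, $o(1)$ off-diagonal entry. So $\K_V\succeq\bm I/2$ at $t_*$.

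As long as $\K_V\succeq\bm I/4$,
\[
\frac d{dt}\frac12\|\bm R\|_F^2\le-\sum_i|\dot\vv_i|^2=-\operatorname{tr}(\bm R\K_V\bm R^\top)\le-\frac14\|\bm R\|_F^2 .
\]
So $\int\|\bm R\|_F\,dt\le4C^{-9}$ after $t_*$, and by \eqref{eq:flow} each neuron moves by at most $5C^{-9}$ times its norm. The total squared norm is $O(C^3)$, so $\K_V$ moves by $O(C^{-6})$ and its lower bound persists forever. In particular the weights converge.

After $t_*$, with the normalization frozen at $t_*$, the first bound in \eqref{eq:coupling} thus holds with $C^{-8}$ in place of $C^{-10}$. This preserves the first inclusion. The second is preserved because gates only close. The preceding arguments therefore apply at every $t\in[t_*,\infty]$. \qed

\subsection{Theorem~\ref{thm:loss}}

Here $t_*=t$ and $\tau/C\to s$. We first locate $q$. For the reference neuron,
\[
|\Pi\h|^2+|\bm D\Pi\vv|^2-2\langle\h,\Pi\vv\rangle=|\bm D(\h-\Pi\vv)|^2-C\bar h^2 .
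\]
By \eqref{eq:psi} and Proposition~\ref{prop:neuron}(i) and (ii), the logarithmic derivative of $e^{2\tau}\psi$ is therefore $2+O(1/\tau)$. On $[t/2,t]$ we have $\tau\asymp C$, so
\[
\dot q=2q\,\big(1-\lambda-q+O(1/C)\big).
\]
The lower bounds on $\chi$ and $\psi$ give $q(t/2)\gtrsim C^{-2}$. Comparison with logistic equations yields $q(t)=1-\lambda+O(1/C)$. Theorem~\ref{thm:kernel} now gives the claim about the kernel.

Negative preactivations decay as $e^{-\lambda t}$ and contribute $o(1)$ to $\mathcal L$. In the original variables,
\[
\frac12\sum_i(|\h_i|^2+|\vv_i|^2)=\operatorname{tr}\bm F+\frac12\sum_i|\h_i-\vv_i|^2 .
\]
The coupling and Chebyshev's inequality show that $\sum_i|\h_i-\vv_i|^2=\frac{\chi^2}4\E|\bm\xi|^2+o(1)$. By Proposition~\ref{prop:neuron}, \eqref{eq:moments} and Lemma~\ref{lem:kingman}, this tends to
\[
(1-\lambda)\,\frac{\E S_s^2}{\E Q_s}=(1-\lambda)\Big(1+\frac{\Theta(s)}2\Big).
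\]
Also $\|\bm F-q\Pi\|_F\le C^{-10}$ and $\frac12(1-q)^2+\lambda q=\lambda-\frac{\lambda^2}2+O(C^{-2})$. Therefore
\begin{equation}\label{eq:value}
\mathcal L=(C-1)\Big(\lambda-\frac{\lambda^2}2\Big)+\frac{\lambda(1-\lambda)}2\Big(1+\frac{\Theta(s)}2\Big)+o(1).
\end{equation}

Finally we compute the minimum. For any network, put $\hat q=\langle\Pi,\bm F\rangle_F/(C-1)$ and $\lambda'=\lambda/\sqrt{1-1/C}$. Since $\h_i\ge0$, we have $|\Pi\h_i|^2\le(1-1/C)|\h_i|^2$. Hence
\[
\mathcal L\ge(C-1)\big[\tfrac12(1-\hat q)^2+\lambda'\hat q\big]\ge(C-1)\big(\lambda'-\lambda'^2/2\big).
\]
Equality holds with one nonzero neuron per class: take $\bm w_c\propto\bm x_c$ and $\vv_c\propto\Pi\bm y_c$ of equal norms, scaled so that $\hat q=1-\lambda'$. Thus
\[
\min\mathcal L=(C-1)\Big(\lambda-\frac{\lambda^2}2\Big)+\frac{\lambda(1-\lambda)}2+o(1).
\]
Subtracting this from \eqref{eq:value} proves the theorem. \qed

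\end{document}
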